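# Exact calmness moduli of fully perturbed linear semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute the calmness modulus of the optimal set mapping of a linear semi-infinite program, with compact Hausdorff index set and continuous coefficients, when all the coefficients are perturbed. No constraint qualification is required. The basic tool is a formula for the distance from the nominal problem to the set of problems solved by a given point. It expresses the modulus of every such program as an upper limit, and it yields an exact point-based formula when the optimal set is locally polyhedral (for instance, a singleton) or the set of active indices is open. For a locally polyhedral optimal set and nondegenerate active indices, the formula takes a limit-free form involving second derivatives of the coefficients with respect to the index. An example shows that these derivatives cannot be omitted. Finally, for strongly unique solutions, we find the least and the greatest modulus compatible with a given objective, solution and set of active coefficient vectors. The greatest one is a sharp replacement for an estimate of Cánovas, Hantoute, Parra and Toledo.

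**Keywords** Calmness modulus · Argmin mapping · Semi-infinite programming · Full perturbations · Fritz John conditions

## 1 Introduction

This paper deals with the programs

$$P(c,a,b):\quad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\ \ t\in T, \tag{1}$$

in the variable $x\in\mathbb R^n$. Here $T$ is a nonempty compact Hausdorff space, the prime denotes transposition, and the parameter is $\pi=(c,a,b)\in\mathbb R^n\times C(T,\mathbb R^{n+1})$. We fix any norm $\|\cdot\|$ on $\mathbb R^n$, write $\|\cdot\|_*$ for its dual, and measure perturbations by

$$\|\pi\|:=\max\Big\{\|c\|_*,\ \max_{t\in T}\|a_t\|_*,\ \max_{t\in T}|b_t|\Big\}.$$

The feasible set, optimal value and optimal set of (1) are denoted by $\mathcal F(a,b)$, $\vartheta(\pi)$ and $\mathcal S(\pi)$.

Throughout, $\bar\pi=(\bar c,\bar a,\bar b)$ is the nominal parameter and $\bar x\in\bar S:=\mathcal S(\bar\pi)$. The *calmness modulus* of $\mathcal S$ at $(\bar\pi,\bar x)$, abbreviated $\operatorname{clm}\mathcal S$, is the infimum of the constants $\kappa\ge0$ such that

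$$\operatorname{dist}(x,\bar S)\le\kappa\|\pi-\bar\pi\|$$

for all $(\pi,x)$ near $(\bar\pi,\bar x)$ with $x\in\mathcal S(\pi)$. It is $+\infty$ if there is no such constant. The modulus $\operatorname{clm}\vartheta$ of the optimal value at $\bar\pi$ is defined in the same way.

Let $G$ be the set of vectors $\bar a_t$ of the constraints that are active at $\bar x$. Cánovas, Hantoute, Parra and Toledo [4, Theorem 4.1] proved that, if $\bar S=\{\bar x\}$ and the Slater constraint qualification (SCQ) holds, then

$$\operatorname{clm}\mathcal S\le\frac{(\|\bar x\|+1)\max\{1,\operatorname{clm}\vartheta\}}{\operatorname{dist}_*\big(0_n,\operatorname{bd}\operatorname{conv}(\{\bar c\}\cup G)\big)}. \tag{2}$$

For unique solutions and finite $T$, the same authors later characterized calmness and gave another upper bound [5]. Cánovas, Henrion, Parra and Toledo [6] showed that the latter is attained exactly when $\|\bar c\|_*$ does not exceed a critical size, and they derived lower bounds. When only $c$ and $b$ are perturbed and the solution is unique, [7] gives a lower bound that is exact for finite $T$. We know of no published exact formula for $\operatorname{clm}\mathcal S$ under full perturbations that covers all finite programs with a unique solution.

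More is known about the feasible set mapping. See [2, 8] for full perturbations and [3] for semi-infinite systems. The recent preprint [1] treats finite convex systems under right-hand side perturbations by means of second derivatives with respect to $x$.

The contributions of this paper are as follows. None of them requires SCQ.

- Theorem 3.1 computes the distance from $\bar\pi$ to $\mathcal S^{-1}(x)$. This gives $\operatorname{clm}\mathcal S$ as an upper limit for all $\bar\pi$ and $\bar x\in\bar S$ (Corollary 3.1).
- Theorem 4.1, the main result, replaces (2) by an equality involving only $\bar\pi$ and $\bar x$. It assumes that $\bar S$ is locally polyhedral at $\bar x$, which includes uniqueness, or that the set of active indices is open. In general the formula uses a tangent-type set built from the almost active constraints.
- Theorem 5.1 eliminates that set when the active indices are nondegenerate. For locally polyhedral $\bar S$, the modulus is then the value of an explicit finite-dimensional problem.
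- Theorem 6.1 gives, for strongly unique solutions, the best possible lower and upper bounds in terms of $(\bar c,\bar x,G)$. Example 6.1 shows that no exact formula in these three objects exists.

If $\bar S$ is not locally polyhedral and the set of active indices is not open, we prove only that the point-based expression is a lower bound. The exact value is then given by Corollary 3.1.

Section 2 fixes the notation. Section 3 contains the distance formula, Section 4 the main result, Section 5 its second-order form, and Section 6 the sharp bounds and the example.

## 2 Preliminaries

We write conv, cone, int, cl and bd for the convex hull, convex conical hull (which always contains $0_n$), interior, closure and boundary. The distances associated with $\|\cdot\|$ and $\|\cdot\|_*$ are dist and $\operatorname{dist}_*$. The closed unit ball of $\|\cdot\|_*$ is $B_*$, and $\Delta_k$ is the set of nonnegative vectors $(\lambda_0,\dots,\lambda_k)$ with sum 1. Put

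$$f_t(x):=\bar a_t'x-\bar b_t,\qquad \bar s(x):=\max_{t\in T}f_t(x),\qquad \sigma_t:=-f_t(\bar x)\ge0,$$

$$\bar T:=\{t\in T\mid\sigma_t=0\},\qquad G=\{\bar a_t\mid t\in\bar T\},\qquad N:=\|\bar x\|+1.$$

Since $\{(\bar a_t,\sigma_t)\mid t\in T\}$ is compact,

$$\sigma_{t_r}\to0\ \text{ and }\ \bar a_{t_r}\to g\quad\Longrightarrow\quad g\in G. \tag{3}$$

Let $K:=\operatorname{cl}\operatorname{cone}(\bar S-\bar x)$ be the tangent cone to $\bar S$ at $\bar x$. Then $\bar S\subset\bar x+K$ and

$$\bar c'y=0,\qquad g'y\le0\qquad\text{for all } y\in K,\ g\in G. \tag{4}$$

We call $\bar S$ *locally polyhedral at* $\bar x$ if it agrees with a convex polyhedron near $\bar x$. In that case $K$ is finitely generated and $\bar S$ agrees with $\bar x+K$ near $\bar x$.

Define $\rho(x):=\inf\{\|\pi-\bar\pi\|\mid x\in\mathcal S(\pi)\}$. Calmness of a mapping is equivalent to metric subregularity of its inverse, with the same modulus [9, Theorem 3H.3 and Exercise 3H.4]. Thus

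$$\operatorname{clm}\mathcal S=\limsup_{x\to\bar x}\frac{\operatorname{dist}(x,\bar S)}{\rho(x)}, \tag{5}$$

where $0/0:=0$ and $\alpha/0:=+\infty$ for $\alpha>0$.

The following optimality conditions are classical (see [10, 11]).

**Lemma 2.1** *Let $x\in\mathcal F(a,b)$ and $A:=\{a_t\mid a_t'x=b_t\}$. If $x\in\mathcal S(c,a,b)$, then $0_n\in\operatorname{conv}(\{c\}\cup A)$. If $-c\in\operatorname{cone}A$, then $x\in\mathcal S(c,a,b)$.*

*Proof* The second assertion is weak duality. If $0_n\notin\operatorname{conv}(\{c\}\cup A)$, separation gives $y$ with $c'y<0$ and $a_t'y<0$ for all active $t$. On the compact set $\{t\mid a_t'y\ge0\}$ the slack at $x$ is bounded away from zero. Hence $x+\tau y$ is feasible and better than $x$ for small $\tau>0$. □

## 3 On the distance to the problems solved by a given point

For $x\in\mathbb R^n$ and $\varepsilon\ge0$, let

$$C(x,\varepsilon):=(\bar c+\varepsilon B_*)\cup\big\{\bar a_t+\alpha\ \big|\ t\in T,\ \|\alpha\|_*\le\varepsilon,\ |f_t(x)+\alpha'x|\le\varepsilon\big\}.$$

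This set increases with $\varepsilon$. Put

$$\varphi(x):=\inf\{\varepsilon\ge0\mid 0_n\in\operatorname{conv}C(x,\varepsilon)\}\le\|\bar c\|_*.$$

The first term in the next formula comes from the distance to the systems for which $x$ is feasible, computed in [8, Lemma 1]. The perturbation that restores feasibility in our proof is the one behind that result.

**Theorem 3.1** *For every $x\in\mathbb R^n$,*

$$\rho(x)=\max\Big\{\frac{\bar s(x)}{\|x\|+1},\ \varphi(x)\Big\}.$$

*Proof* Let $x\in\mathcal S(\pi)$ and $\varepsilon:=\|\pi-\bar\pi\|$. For all $t$,

$$f_t(x)\le(\bar a_t-a_t)'x+b_t-\bar b_t\le\varepsilon(\|x\|+1).$$

If $a_t'x=b_t$, then $f_t(x)+(a_t-\bar a_t)'x=b_t-\bar b_t$, so $a_t\in C(x,\varepsilon)$. Lemma 2.1 gives $\varphi(x)\le\varepsilon$. This proves '$\ge$'.

Now let $\varepsilon$ exceed the maximum in the statement. There are $\lambda\in\Delta_k$, indices $t_i$ and vectors $\alpha_i\in\varepsilon B_*$ such that

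$$\lambda_0(\bar c+\alpha_0)+\sum_{i=1}^k\lambda_i(\bar a_{t_i}+\alpha_i)=0_n,\qquad |f_{t_i}(x)+\alpha_i'x|\le\varepsilon\quad(i\ge1).$$

For a fixed index, the conditions on $\alpha$ are convex. We may therefore merge repeated indices and assume that the $t_i$ are distinct.

Fix $\delta>0$. Choose disjoint open neighborhoods $V_i$ of the $t_i$ on which $|f_t(x)-f_{t_i}(x)|<\delta$. Urysohn's lemma gives continuous functions $h_i:T\to[0,1]$ that vanish outside $V_i$ and satisfy $h_i(t_i)=1$. Take $u$ with $\|u\|_*=1$ and $u'x=\|x\|$. Set

$$h:=\sum_ih_i,\qquad \eta_t:=\frac{\max\{f_t(x),0\}}{\|x\|+1}\le\varepsilon,$$

and define

$$(a_t,b_t):=(\bar a_t,\bar b_t)+(1-h(t))(-\eta_tu,\ \eta_t)+\sum_{i=1}^kh_i(t)\big(\alpha_i,\ f_t(x)+\alpha_i'x\big).$$

This perturbation is continuous and has norm at most $\varepsilon+\delta$. Moreover,

$$a_t'x-b_t=(1-h(t))\min\{f_t(x),0\}.$$

So $x$ is feasible, each $t_i$ is active, and $a_{t_i}=\bar a_{t_i}+\alpha_i$.

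If $\lambda_0>0$, then $x\in\mathcal S(\bar c+\alpha_0,a,b)$ by Lemma 2.1.

If $\lambda_0=0$, replace every $(a_t,b_t)$ by $(a_t-\delta\bar c,\ b_t-\delta\bar c'x)$. The residuals at $x$ do not change, and now $\sum_i\lambda_ia_{t_i}=-\delta\bar c$. Hence $x$ is optimal for the objective $\bar c$.

In both cases $\rho(x)\le\varepsilon+\delta+\delta\max\{\|\bar c\|_*,|\bar c'x|\}$. Letting $\delta\downarrow0$ completes the proof. □

Together with (5), this gives a formula that needs no hypothesis on the nominal problem.

**Corollary 3.1** *For every $\bar\pi$ and every $\bar x\in\bar S$,*

$$\operatorname{clm}\mathcal S=\limsup_{x\to\bar x}\frac{\operatorname{dist}(x,\bar S)}{\max\{\bar s(x)/(\|x\|+1),\ \varphi(x)\}}.$$

## 4 Point-based formula for the calmness modulus

We now rescale the conditions of Theorem 3.1 around $\bar x$, as in the graphical derivative approach to isolated calmness [9]. The first definition records how the Fritz John relation at $\bar x$ can be approximated by almost active constraints.

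**Definition 4.1** The set $\mathcal J$ consists of the tuples $\big(\lambda,(g_i,s_i)_{i=1}^k,w\big)$, with $k\ge0$, for which there exist positive numbers $\varepsilon_r\to0$, weights $\lambda^r\in\Delta_k$ and indices $t_i^r\in T$ such that

$$\lambda^r\to\lambda,\qquad \bar a_{t_i^r}\to g_i,\qquad \frac{\sigma_{t_i^r}}{\varepsilon_r}\to s_i\in\mathbb R,\qquad \frac1{\varepsilon_r}\Big(\lambda_0^r\bar c+\sum_{i=1}^k\lambda_i^r\bar a_{t_i^r}\Big)\to w\in\mathbb R^n.$$

This set depends only on $\bar\pi$ and $\bar x$. Each of its elements satisfies $s_i\ge0$, $g_i\in G$ (by (3)) and

$$\lambda_0\bar c+\sum_{i=1}^k\lambda_ig_i=0_n. \tag{6}$$

Replacing $\varepsilon_r$ by $\theta\varepsilon_r$ shows that $\mathcal J$ is stable under division of all the $s_i$ and $w$ by the same $\theta>0$.

For $\gamma\in\mathbb R$ and $d\in\mathbb R^n$, put

$$B(\gamma):=\{\xi\in B_*\mid|\gamma+\xi'\bar x|\le1\},\qquad \mathcal P:=\{d\mid g'd\le N\text{ for all }g\in G\},$$

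$$G(d):=\{g\in G\mid g'd\ge-N\},\qquad \Gamma(d):=\operatorname{cone}(\{\bar c\}\cup G(d)).$$

Note that $B(\gamma)\ne\emptyset$ if and only if $|\gamma|\le N$.

**Definition 4.2** The set $\mathcal D$ consists of the $d\in\mathcal P$ for which there exist an element of $\mathcal J$ and vectors $\xi_0\in B_*$ and $\xi_i\in B(g_i'd-s_i)$, $i=1,\dots,k$, such that

$$w+\sum_{i=0}^k\lambda_i\xi_i=0_n. \tag{7}$$

Two related sets involve only $(\bar c,\bar x,G)$:

- $\mathcal D^-$ is the set of $d\in\mathcal P$ for which there exist $\lambda\in\Delta_k$, $g_i\in G$, $\xi_0\in B_*$ and $\xi_i\in B(g_i'd)$ satisfying (6) and $-\sum_{i=0}^k\lambda_i\xi_i\in\Gamma(d)$.
- $\mathcal D^+$ is the set of $d\in\mathcal P$ such that $0_n\in\operatorname{conv}(\{\bar c\}\cup G(d))$.

By Lemma 2.1, $0_n\in\mathcal D^-$.

**Lemma 4.1** $\mathcal D^-\subset\mathcal D\subset\mathcal D^+$.

*Proof* Let $d\in\mathcal D^-$, and write $-\sum_i\lambda_i\xi_i=\nu_0\bar c+\sum_l\nu_l\tilde g_l$ with $\nu\ge0$ and $\tilde g_l\in G(d)$. Give $\bar c$, the $g_i$ and the $\tilde g_l$ weights proportional to $\lambda_0+\varepsilon\nu_0$, $\lambda_i$ and $\varepsilon\nu_l$, respectively, using active indices only. As $\varepsilon\downarrow0$ we obtain an element of $\mathcal J$ with zero slacks and $w=-\sum_i\lambda_i\xi_i$. The $\tilde g_l$ have limit weight zero, and $B(\tilde g_l'd)\neq\emptyset$. Hence $d\in\mathcal D$.

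If $d\in\mathcal D$, then $B(g_i'd-s_i)\ne\emptyset$ gives $g_i'd\ge s_i-N\ge-N$. So (6) shows that $d\in\mathcal D^+$. □

**Proposition 4.1** *For every $\bar\pi$ and every $\bar x\in\bar S$, one has $\operatorname{clm}\mathcal S\ge\sup_{d\in\mathcal D}\operatorname{dist}(d,K)$.*

*Proof* Take $d\in\mathcal D$ with its associated sequences and vectors, and let $x_r:=\bar x+\varepsilon_rd$. Then $f_t(x_r)/\varepsilon_r=\bar a_t'd-\sigma_t/\varepsilon_r$. From (3) and $d\in\mathcal P$ we get

$$\limsup_r\ \bar s(x_r)/\varepsilon_r\le N.$$

By (7),

$$e_r:=\lambda_0^r(\bar c+\varepsilon_r\xi_0)+\sum_{i=1}^k\lambda_i^r(\bar a_{t_i^r}+\varepsilon_r\xi_i)=o(\varepsilon_r). \tag{8}$$

Put $\alpha_i^r:=\varepsilon_r\xi_i-e_r$. The convex combination of $\bar c+\alpha_0^r$ and the $\bar a_{t_i^r}+\alpha_i^r$ with weights $\lambda^r$ vanishes. Also $\|\alpha_i^r\|_*\le\varepsilon_r+o(\varepsilon_r)$ and, for $i\ge1$,

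$$|f_{t_i^r}(x_r)+(\alpha_i^r)'x_r|=\varepsilon_r|g_i'd-s_i+\xi_i'\bar x|+o(\varepsilon_r)\le\varepsilon_r+o(\varepsilon_r).$$

Theorem 3.1 yields $\rho(x_r)\le\varepsilon_r+o(\varepsilon_r)$. On the other hand, $\operatorname{dist}(x_r,\bar S)\ge\varepsilon_r\operatorname{dist}(d,K)$ because $\bar S\subset\bar x+K$. Now apply (5). □

**Theorem 4.1** *Assume one of the following conditions:*

*(i) $\bar S$ is locally polyhedral at $\bar x$;*

*(ii) $\bar T$ is open in $T$.*

*Then*

$$\operatorname{clm}\mathcal S=\sup_{d\in\mathcal D}\operatorname{dist}(d,K)\in[0,+\infty]. \tag{9}$$

*In particular, $\operatorname{clm}\mathcal S=\sup_{d\in\mathcal D}\|d\|$ whenever $\bar S=\{\bar x\}$. Under (ii), formula (9) also holds with $\mathcal D^-$ in place of $\mathcal D$.*

*Proof* Under (ii), $\sigma$ is bounded away from zero on the compact set $T\setminus\bar T$. So near $\bar x$ the set $\bar S-\bar x$ agrees with the closed cone $\{y\mid\bar c'y\le0,\ g'y\le0\text{ for all }g\in G\}$. Thus, under either hypothesis, $\bar S$ agrees with $\bar x+K$ near $\bar x$. In particular, there is $\delta>0$ such that $\bar x+y$ is feasible for all $y\in K$ with $\|y\|\le\delta$. Consequently,

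$$\bar a_t'y\le\sigma_t\|y\|/\delta\qquad\text{for all }t\in T,\ y\in K. \tag{10}$$

Fix $0<\kappa<\operatorname{clm}\mathcal S$ and $\theta>1$. By Proposition 4.1 and Lemma 4.1, it suffices to find $d$ with $\operatorname{dist}(d,K)=\kappa/\theta$ that lies in $\mathcal D$ under (i), and in $\mathcal D^-$ under (ii).

*Step 1: rescaling.* By (5), there are points $x_r\to\bar x$ with

$$\varepsilon_r:=\operatorname{dist}(x_r,\bar S)/\kappa>\rho(x_r).$$

Put $d_r:=(x_r-\bar x)/\varepsilon_r$. For large $r$ we have $\operatorname{dist}(d_r,K)=\kappa$, so we may write

$$d_r=z_r+e_r,\qquad z_r\in K,\qquad\|e_r\|=\kappa.$$

The $z_r$ may be unbounded, but $\varepsilon_rz_r\to0_n$.

Apply Theorem 3.1 and Carathéodory's theorem. Along a subsequence, we get a fixed $k\le n+1$, weights $\lambda^r\in\Delta_k$, indices $t_i^r$ and vectors $\xi_i^r\in B_*$ such that, with $g_i^r:=\bar a_{t_i^r}$ and $s_i^r:=\sigma_{t_i^r}/\varepsilon_r$,

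$$g'd_r\le\|x_r\|+1\qquad(g\in G), \tag{11}$$

$$\lambda_0^r(\bar c+\varepsilon_r\xi_0^r)+\sum_{i=1}^k\lambda_i^r(g_i^r+\varepsilon_r\xi_i^r)=0_n, \tag{12}$$

$$|(g_i^r)'d_r-s_i^r+(\xi_i^r)'x_r|\le1\qquad(i\ge1). \tag{13}$$

By (11), $d_r/\theta\in\mathcal P$ for large $r$.

By (13), $s_i^r=(g_i^r)'z_r+O(1)$. By (10), $(g_i^r)'z_r\le s_i^r\,\varepsilon_r\|z_r\|/\delta$. Since $\varepsilon_r\|z_r\|\to0$, the sequences $s_i^r$ and $(g_i^r)'z_r$ are bounded, and

$$\limsup_r\,(g_i^r)'z_r\le0. \tag{14}$$

Passing to a further subsequence, let $\lambda^r,g_i^r,s_i^r,\xi_i^r$ converge to $\lambda,g_i,s_i,\xi_i$. By (12), these limits and $w:=-\sum_{i=0}^k\lambda_i\xi_i$ give an element of $\mathcal J$.

*Step 2: indices with positive limit weight.* Multiply (12) by $z_r$. Since $\bar c'z_r=0$ and $\varepsilon_rz_r\to0_n$, we get $\sum_{i\ge1}\lambda_i^r(g_i^r)'z_r\to0$. In view of (14), $(g_i^r)'z_r\to0$ whenever $\lambda_i>0$. For the same $i$, relations (4) and (6) give $g_i'z_r=0$. As $e_r$ is bounded, it follows that $(g_i-g_i^r)'d_r\to0$. Hence (13) yields

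$$\limsup_r|g_i'd_r-s_i+\xi_i'\bar x|\le1\qquad\text{if }i\ge1\text{ and }\lambda_i>0. \tag{15}$$

*Step 3: conclusion under (i).* Let $K=\operatorname{cone}\{y_1,\dots,y_p\}$. Representing $z_r$ by linearly independent generators, we can write $z_r=\sum_l\mu_l^ry_l$ with $0\le\mu_l^r\le M\|z_r\|$, where $M$ does not depend on $r$.

Fix $i\ge1$. By (10),

$$\mu_l^r(g_i^r)'y_l\le M\varepsilon_r\|z_r\|\,s_i^r\|y_l\|/\delta\to0.$$

The sum of these terms over $l$ is bounded, so each term is bounded. By (4) there are two cases:

- If $g_i'y_l<0$, then $\mu_l^r$ is bounded, and so $\mu_l^r(g_i-g_i^r)'y_l\to0$.
- If $g_i'y_l=0$, then $\mu_l^r(g_i-g_i^r)'y_l=-\mu_l^r(g_i^r)'y_l\ge-o(1)$.

Therefore $(g_i-g_i^r)'d_r\ge-o(1)$. With (13), (11) and $s_i\ge0$, this gives

$$-N-o(1)\le g_i'd_r-s_i\le N+o(1).$$

Thus, for large $r$, all the sets $B\big((g_i'd_r-s_i)/\theta\big)$ are nonempty. By (15), the $i$-th one contains $\xi_i/\theta$ if $\lambda_i>0$. The element $\big(\lambda,(g_i,s_i/\theta)_i,w/\theta\big)$ of $\mathcal J$ now shows that $d_r/\theta\in\mathcal D$.

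*Step 4: conclusion under (ii).* Since $\sigma_{t_i^r}\to0$, for large $r$ we have $t_i^r\in\bar T$ and $s_i^r=s_i=0$. By (13), $g_i^r\in G(d_r/\theta)$ for large $r$. Then (12) gives

$$-\sum_{i=0}^k\lambda_i^r\xi_i^r\in\Gamma(d_r/\theta).$$

Let $\zeta_r:=\sum_i\lambda_i^r\xi_i^r-\sum_i\lambda_i\xi_i$, which tends to $0_n$, and put $\tilde\xi_i:=(\xi_i+\zeta_r)/\theta$. Then

$$-\sum_i\lambda_i\tilde\xi_i=-\theta^{-1}\sum_i\lambda_i^r\xi_i^r\in\Gamma(d_r/\theta).$$

For large $r$ we have $\tilde\xi_0\in B_*$, and (15) gives $\tilde\xi_i\in B(g_i'd_r/\theta)$ whenever $i\ge1$ and $\lambda_i>0$. Discarding the other $i\ge1$, we conclude that $d_r/\theta\in\mathcal D^-$. □

*Remark 4.1* Condition (ii) holds for every finite program. It also holds for infinite systems whose constraints are all active at $\bar x$, where $\bar S$ need not be polyhedral. Local agreement of a solution set with its tangent cone plays a similar role for the feasible set mapping in [3].

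## 5 A second-order formula for nondegenerate active indices

We use the following form of the classical reduction ansatz of semi-infinite programming (see [11]). The symbol $|\cdot|$ stands for the Euclidean norm in the index coordinates.

**(R)** The set $\bar T=\{\bar t_1,\dots,\bar t_m\}$ is finite. For each $j$ there is a homeomorphism $\chi_j$ from a neighborhood of the origin in $\mathbb R^{m_j}\times\mathbb R_+^{n_j}$ onto a neighborhood of $\bar t_j=\chi_j(0,0)$ in $T$ such that, with $\bar g_j:=\bar a_{\bar t_j}$,

$$\bar a_{\chi_j(v,u)}=\bar g_j+A_jv+H_j(v,u)+o(|v|^2+|u|),$$

$$\sigma_{\chi_j(v,u)}=Q_j(v,u)+o(|v|^2+|u|).$$

Here $A_j$ is a matrix. Each of $H_j$ and $Q_j$ is the sum of a quadratic form in $v$ and a linear function of $u$, with values in $\mathbb R^n$ and $\mathbb R$, respectively. Moreover, $Q_j>0$ on $\mathbb R^{m_j}\times\mathbb R^{n_j}_+$ except at the origin.

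For example, (R) holds if $T$ is a box, the data are $C^2$, and every active index minimizes $\sigma$ with strict complementarity and the second-order sufficient condition. The functions $H_j$ and $Q_j$ are then read off from Taylor expansions. Isolated indices correspond to $m_j=n_j=0$.

Set $\bar g_0:=\bar c$ and $A_0:=0$. For $d\in\mathcal P$, define

$$J(d):=\{0\}\cup\{j\ge1\mid\bar g_j'd\ge-N\},\qquad J_0(d):=\{j\in J(d)\mid-\bar g_j\in\Gamma(d)\},$$

$$R(d):=\sum_{j\in J_0(d)}\operatorname{range}A_j,\qquad W_0(d):=\{0_n\}\times B_*,$$

and, for $j\in J(d)\setminus\{0\}$,

$$W_j(d):=\operatorname{conv}\big\{(A_jv,\ H_j(v,u)+\xi)\ \big|\ v\in\mathbb R^{m_j},\ u\in\mathbb R_+^{n_j},\ \xi\in B\big(\bar g_j'd-Q_j(v,u)\big)\big\}.$$

These sets are nonempty. They are compact because the condition on $\xi$ forces $Q_j(v,u)\le2N$. Note also that $\Gamma(d)=\operatorname{cone}\{\bar g_j\mid j\in J(d)\}$.

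**Theorem 5.1** *Assume (R). A vector $d\in\mathcal P$ belongs to $\mathcal D$ if and only if there exist $\lambda_j,\mu_j\ge0$ and $(p_j,q_j)\in W_j(d)$, for $j\in J(d)$, such that $\sum_j\lambda_j=1$ and*

$$\sum_j\lambda_j\bar g_j=0_n,\qquad\sum_j(\lambda_jp_j+\mu_j\bar g_j)=0_n,\qquad-\sum_j(\lambda_jq_j+\mu_jp_j)\in\Gamma(d)+R(d). \tag{16}$$

*If, in addition, $\bar S$ is locally polyhedral at $\bar x$, then $\operatorname{clm}\mathcal S$ is the supremum of $\operatorname{dist}(d,K)$ over these vectors $d$.*

*Proof* The last assertion follows from the first one and Theorem 4.1.

*Necessity.* Let $d\in\mathcal D$, so that (8) holds. Since $\sigma_{t_i^r}=O(\varepsilon_r)$, compactness of $T$ and positivity of the $Q_j$ allow us to write, along a subsequence,

$$t_i^r=\chi_{j(i)}(\sqrt{\varepsilon_r}\,v_i^r,\ \varepsilon_ru_i^r),\qquad(v_i^r,u_i^r)\to(v_i,u_i).$$

With $j=j(i)$, we have $g_i=\bar g_j$, $s_i=Q_j(v_i,u_i)$ and $j\in J(d)$. Furthermore,

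$$\bar a_{t_i^r}+\varepsilon_r\xi_i=\bar g_j+\sqrt{\varepsilon_r}\,A_jv_i^r+\varepsilon_r\big(H_j(v_i,u_i)+\xi_i\big)+o(\varepsilon_r).$$

Group the terms of (8) according to $j$. Let $\Lambda_j^r$ be the total weight of group $j$, and let $(p_j^r,q_j^r)$ be the weighted average of the pairs $(A_jv_i^r,\ H_j(v_i,u_i)+\xi_i)$ in that group. For $j=0$ take $(0_n,\xi_0)$, and for a group of weight zero take any point of $W_j(d)$. Then

$$\sum_{j\in J(d)}\Lambda_j^r\big(\bar g_j+\sqrt{\varepsilon_r}\,p_j^r+\varepsilon_rq_j^r\big)=o(\varepsilon_r). \tag{17}$$

We have $p_j^r\in\operatorname{range}A_j$, and we may assume that $(p_j^r,q_j^r)\to(p_j,q_j)\in W_j(d)$.

Among the vectors $\ell$ with $0\le\ell\le\Lambda^r$ and $\sum_j\ell_j\bar g_j=0_n$, let $\ell^r$ maximize $\sum_j\ell_j$. Write

$$\Lambda^r=\ell^r+\sqrt{\varepsilon_r}\,\mu^r.$$

By maximality, $0_n\notin\operatorname{conv}\{\bar g_j\mid\mu_j^r>0\}$. There are only finitely many possible supports, so there is $\beta>0$, independent of $r$, such that

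$$\Big\|\sum_j\mu_j^r\bar g_j\Big\|_*\ge\beta\sum_j\mu_j^r.$$

The left-hand side is bounded by (17). Hence, along a subsequence, $\mu^r\to\mu$ and $\ell^r$ converges. From now on $\lambda$ denotes the limit of $\ell^r$. It has sum 1 and satisfies the first relation in (16).

Dividing (17) by $\sqrt{\varepsilon_r}$ gives

$$\sum_j(\ell_j^rp_j^r+\mu_j^r\bar g_j)+\sqrt{\varepsilon_r}\sum_j(\ell_j^rq_j^r+\mu_j^rp_j^r)=o(\sqrt{\varepsilon_r}). \tag{18}$$

In the limit we obtain the second relation in (16).

If $\ell_j^r>0$, then $j\in J_0(d)$. So the first sum in (18) belongs to $\Gamma(d)+R(d)$, which is a finitely generated cone and therefore closed. Dividing (18) by $\sqrt{\varepsilon_r}$ and passing to the limit gives the third relation.

*Sufficiency.* Write the third relation in (16) as

$$\sum_{j\in J(d)}(\lambda_jq_j+\mu_jp_j+\nu_j\bar g_j)+\sum_{j\in J_0(d)}A_jy_j=0_n,\qquad\nu\ge0. \tag{19}$$

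For each $j\in J_0(d)$ there is a nonnegative linear relation among the $\bar g_i$, $i\in J(d)$, in which $\bar g_j$ has a positive coefficient. Such a relation can involve only indices of $J_0(d)$. Adding these relations, we get numbers $\lambda_j^*>0$ with $\sum_{j\in J_0(d)}\lambda_j^*\bar g_j=0_n$.

For $j\in J(d)\setminus\{0\}$, represent $(p_j,q_j)$ as a convex combination, with coefficients $\omega_{jl}$, of points given by triples $(v_{jl},u_{jl},\xi_{jl})$ as in the definition of $W_j(d)$. Put $\bar\xi_j:=\sum_l\omega_{jl}\xi_{jl}$ and $\bar\xi_0:=q_0$.

For small $\varepsilon>0$, let $\Lambda_j:=\lambda_j+\sqrt\varepsilon\,\mu_j+\varepsilon\nu_j$, and assign weights as follows:

- The objective receives $\Lambda_0$, plus $\varepsilon^{1/4}\lambda_0^*$ if $0\in J_0(d)$.
- The index $\chi_j(\sqrt\varepsilon\,v_{jl},\ \varepsilon u_{jl})$ receives $\omega_{jl}\Lambda_j$.
- For $j\in J_0(d)\setminus\{0\}$, the index $\chi_j(\varepsilon^{3/4}y_j/\lambda_j^*,\ 0)$ receives $\varepsilon^{1/4}\lambda_j^*$.

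The total weight tends to 1. By (R), the weighted sum of the corresponding vectors is

$$\sum_{j\in J(d)}\Lambda_j\big(\bar g_j+\sqrt\varepsilon\,p_j+\varepsilon(q_j-\bar\xi_j)\big)+\varepsilon\sum_{j\in J_0(d)}A_jy_j+o(\varepsilon).$$

By (16) and (19), this equals $-\varepsilon\sum_j\lambda_j\bar\xi_j+o(\varepsilon)$.

After division by $\varepsilon$, the slacks of the indices in the second item tend to $Q_j(v_{jl},u_{jl})$, and those in the third item tend to 0. Normalizing the weights, we obtain an element of $\mathcal J$ with $w=-\sum_j\lambda_j\bar\xi_j$. Relation (7) holds with $q_0$ for the objective, $\xi_{jl}$ for the second item, and any points of $B(\bar g_j'd)$ for the third item, whose limit weights are zero. Hence $d\in\mathcal D$. □

## 6 Sharp estimates in terms of the active coefficients

Define

$$L:=\sup_{d\in\mathcal D^-}\|d\|,\qquad U:=\sup_{d\in\mathcal D^+}\|d\|.$$

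Both numbers depend only on $(\bar c,\bar x,G)$. After rescaling $d$,

$$U=(\|\bar x\|+1)\sup\Big\{\|d\|\ \Big|\ g'd\le1\ \ (g\in G),\ \ 0_n\in\operatorname{conv}\big(\{\bar c\}\cup\{g\in G\mid g'd\ge-1\}\big)\Big\}.$$

Two-sided inequalities on the constraints that carry a multiplier are the device used in [7], and for finite $T$ an upper bound of this kind is due to [5].

We call $\bar x$ *strongly unique* if $0_n\in\operatorname{int}\operatorname{conv}(\{\bar c\}\cup G)$. By Lemma 2.1, this is exactly the case in which the denominator in (2) is positive.

**Theorem 6.1** *Let $\bar S=\{\bar x\}$.*

*(i) One has $L\le\operatorname{clm}\mathcal S\le U$.*

*(ii) Suppose that $\bar x$ is strongly unique. Consider all programs (1), over arbitrary compact Hausdorff index sets, with objective $\bar c$, feasible point $\bar x$, and set $G$ of active coefficient vectors at $\bar x$. The least of their calmness moduli at $\bar x$ is $L$, and the greatest is $U$.*

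*(iii) Under SCQ, $U$ does not exceed the right-hand side of (2). If, moreover, $\bar x$ is strongly unique and $\bar c$ is replaced by $\tau\bar c$, then $U$ stays fixed and finite while that right-hand side tends to $+\infty$ as $\tau\downarrow0$.*

*Proof* (i) Combine Theorem 4.1 with Lemma 4.1.

(ii) By strong uniqueness, no $y\ne0_n$ satisfies $\bar c'y\le0$ and $g'y\le0$ for all $g\in G$. Hence $G\neq\emptyset$, and $\bar x$ is the unique solution of each program under consideration. So (i) applies to all of them. The program obtained by keeping only the indices in $\bar T$ has modulus $L$, by Theorem 4.1(ii).

To attain $U$, use the index set $\bar T\times B_*$ and the constraints

$$(\bar a_t+v)'(x-\bar x)\le\|v\|_*^2,\qquad(t,v)\in\bar T\times B_*.$$

The active coefficient vectors again form $G$. Let $d\in\mathcal D^+$, and take $\lambda\in\Delta_k$ and $g_i=\bar a_{t_i}\in G(d)$, with $t_i\in\bar T$, satisfying (6).

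If $\lambda_0=1$, then $\bar c=0_n$ and $d\in\mathcal D^-$. Otherwise, choose $\xi_0=0_n$ and any $\xi_i\in B(g_i'd)$, and put

$$\zeta:=\frac1{1-\lambda_0}\sum_{i\ge1}\lambda_i\xi_i\in B_*.$$

The indices $(t_i,-\varepsilon\zeta)$ have slack $O(\varepsilon^2)$. With the weights $\lambda$, they give an element of $\mathcal J$ with $s_i=0$ and $w=-\sum_i\lambda_i\xi_i$. Thus $\mathcal D=\mathcal D^+$ for this program, and its modulus is $U$.

(iii) Let $\hat x$ be a Slater point. Then $g'(\hat x-\bar x)<0$ for all $g\in G$, so $0_n\notin\operatorname{conv}G$. Hence every $d\in\mathcal D^+$ admits $\nu_i\ge0$ and $g_i\in G(d)$ with $-\bar c=\sum_i\nu_ig_i$. This gives $\bar c'd\le N\sum_i\nu_i$.

If all right-hand sides are decreased by $\varepsilon$, weak duality shows that the optimal value increases by at least $\varepsilon\sum_i\nu_i$. So $\sum_i\nu_i\le\operatorname{clm}\vartheta$.

Let $\delta$ be the denominator in (2); we may assume $\delta>0$. Then $\delta B_*\subset\operatorname{conv}(\{\bar c\}\cup G)$, and therefore

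$$\delta\|d\|\le\max\Big\{\bar c'd,\ \max_{g\in G}g'd\Big\}\le N\max\{1,\operatorname{clm}\vartheta\}.$$

This proves the first assertion. It also shows that $U<+\infty$ under strong uniqueness, since $0_n\notin\operatorname{conv}G$ bounds the sums $\sum_i\nu_i$.

Finally, $\mathcal D^+$ is unchanged when $\bar c$ is replaced by $\tau\bar c$. The corresponding denominator $\delta_\tau$ satisfies

$$\delta_\tau\|\hat x-\bar x\|\le\tau|\bar c'(\hat x-\bar x)|,$$

so it tends to zero. □

The next example shows that $L<U$ can occur. It also shows that the second-order terms in Theorem 5.1 affect the modulus, even when they come from redundant constraints.

*Example 6.1* Endow $\mathbb R^2$ with the maximum norm. Let $\bar x=(1,0)'$, $\bar c=(0,2)'$, $T=[-1,1]\cup\{2,3\}$ and $h\ge0$. In the variable $y=x-\bar x$, the constraints are

$$-ht^2y_1-y_2\le t^2\quad(t\in[-1,1]),\qquad y_1-y_2\le0\quad(t=2),\qquad-4y_1\le0\quad(t=3).$$

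For every $h$, the feasible set is $\{0\le y_1\le y_2\}$, SCQ holds, and $\bar x$ is strongly unique. The active vectors are

$$\bar g_1=(0,-1)',\qquad\bar g_2=(1,-1)',\qquad\bar g_3=(-4,0)'.$$

Condition (R) holds with $A_1=0$, $H_1(v)=(-hv^2,0)'$ and $Q_1(v)=v^2$, the other two active indices being isolated. We claim that, with $M:=\max\{1,h\}$,

$$\operatorname{clm}\mathcal S=4-\frac1{2M}. \tag{20}$$

Here $N=2$ and $\mathcal P=\{d\mid d_2\ge-2,\ d_1-d_2\le2,\ d_1\ge-1/2\}$. Let $d\in\mathcal P$ satisfy (16).

If $d_1\le1/2$, the first relation in (16) requires $1\in J(d)$ or $2\in J(d)$. This gives $\|d\|\le5/2$.

If $d_1>1/2$, then $3\notin J(d)$, which forces $\lambda_0=1/3$ and $\lambda_1=2/3$. All $p_j$ vanish, $R(d)=\{0_2\}$, and the elements of $\Gamma(d)$ have nonnegative first coordinate. So the third relation in (16) shows that the first coordinate of $q_1$ is at most $1/2$.

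That coordinate equals $X-hs$, where $X$ and $s$ are the averages of the first coordinate of $\xi$ and of $v^2$ in a representation of $(p_1,q_1)\in W_1(d)$. The condition $\xi\in B(-d_2-v^2)$ gives $X\le1$ and $d_2\le1+X-s$. Since $s\ge0$, we have $s\ge(X-1/2)/M$. Hence

$$d_2\le2-\frac1{2M},\qquad d_1\le d_2+2\le4-\frac1{2M}.$$

Both bounds are attained simultaneously. Take $\mu=0$ and $q_0=(-1,0)'$, together with $v=0$ and $\xi=(1/2,0)'$ if $h\le1$, or $v^2=1/(2h)$ and $\xi=(1,0)'$ if $h>1$. This proves (20).

The same computation gives $L=7/2$ and $U=4$. As $h$ varies, the modulus takes every value in $[7/2,4)$, although $\bar c$, $\bar x$, $G$ and the feasible set do not change.

For comparison, the right-hand side of (2) is at least $15/2$. Indeed, $-\bar c=2\bar g_2+\tfrac12\bar g_3$ gives $\operatorname{clm}\vartheta\ge5/2$, and $(2/3,0)'$ lies on the boundary of $\operatorname{conv}(\{\bar c\}\cup G)$.
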